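\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\def\Y{{\mathbf Y}}
\def\Z{{\mathbf Z}}
\def\E{{\mathbb E}}
\def\Pr{\mathrm{Pr}}
\def\tp{{\mathsf T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Cut Criteria for Positive Secrecy Capacity in Relay Networks and Multiple Access Channels with Generalized Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a positive secrecy rate can be achieved by users who overhear one another through independent noise and transmit to a silent receiver. Consider a Gaussian channel with any numbers of users and antennas, in which every user has a path to the receiver and shares an ancestor with the sender in the overhearing graph. The sender's secrecy capacity is shown to be zero if and only if the eavesdropper dominates, in the semidefinite order, a cut that contains the sender and that no link enters. This covers all Gaussian relay networks whose relays lie on paths from the source to the receiver. For these networks, deciding whether the secrecy capacity is zero is NP-complete. The same criterion is proved for two users without feedback and a single-antenna receiver, and exact criteria are given for two classes of discrete memoryless channels. It is also shown that two classical memoryless multiple access channels with zero secrecy capacity can have positive secrecy capacity when used together.
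\end{abstract}

\section{Introduction}\label{intro}

A wireless signal that reaches a partner usually reaches an eavesdropper too. Cooperation through overhearing therefore has to be arranged in the eavesdropper's presence, and she may hear each user better than any legitimate node does. Before asking how large a secrecy rate such cooperation gives, one would like to know whether it gives any.

Tang, Liu, Spasojevi\'c and Poor \cite{TLSP} modeled this situation by the \textit{multiple access channel with generalized feedback and confidential messages} (MAC-GF-CM), and derived decode-and-forward inner bounds for two users. For a single transmitter, the setting of Wyner \cite{Wyner}, the question has a classical answer. Csisz\'ar and K\"orner showed that the secrecy capacity is zero exactly when the eavesdropper's channel is less noisy than the receiver's \cite{CK}. For Gaussian channels with several antennas this becomes a matrix inequality, as shown by Khisti and Wornell \cite{KW}.

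With several transmitters, bounds are known for the multiple access wiretap channel \cite{TY}, the wiretap channel with a helper \cite{Helper}, the relay-eavesdropper channel \cite{LE}, and conferencing or cribbing encoders \cite{WB,HBN}. Bounds for general networks appear in \cite{Perron,GK}. Wiese and Boche \cite{WB} gave a channel for which their inner bound is trivial without conferencing and nontrivial with it. For two transmitters and single-antenna terminals, He and Yener obtained positive secure degrees of freedom on fully connected non-degraded Gaussian channels \cite{HY}; exact values are found in \cite{XU,CG}. Such results do not decide the question against an eavesdropper with enough antennas to separate the users, because the secure degrees of freedom are then zero. To our knowledge, no exact condition was known against such an eavesdropper, even for one relay or one helper.

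In this work, we determine when the secrecy capacity is positive for Gaussian relay networks with arbitrary gains and any numbers of relays and antennas. We assume that the noises are independent, that the receiver does not transmit, and that each relay lies on a path from the source to the receiver. Cycles are allowed. The answer is a cut condition. Only cuts that no link crosses backward matter, and secrecy is impossible exactly when the eavesdropper can reproduce everything that crosses one of them. The result (Theorem~\ref{TH4}) is proved more generally, for any user of a Gaussian MAC-GF-CM who shares an ancestor with every other user. A separate argument treats two users without feedback and a single-antenna receiver. Together they settle the question for the Gaussian model of \cite{TLSP} with any number of eavesdropper antennas. We also give criteria for two classes of discrete channels, and we show that secrecy capacity can be superactivated. These are results on feasibility. The rates that our general constructions guarantee can be extremely small.

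Two earlier ideas enter the proof. The first comes from key agreement \cite{Maurer,AC}: a link with independent noise is a degraded wiretap channel when read from output to input, and unfavorable blocks can be discarded. The second is the reversal of links by keys, used by Jain \cite{Jain} to decide when secrecy is possible in noiseless directed networks; see also \cite{RRT,HHLK}. We show that a noisy link can be reversed with no public channel and no return path. An induction on the number of users then gives the cut condition. Superactivation of secrecy is known for multipartite sources \cite{ACM}, arbitrarily varying wiretap channels \cite{BS} and, recently, quantum channels \cite{ZW}. It cannot occur for classical memoryless channels with one transmitter \cite{CK}.

Section~\ref{model} sets up the model. Section~\ref{discrete} treats discrete memoryless channels, and Section~\ref{implis} specializes the results to three two-user channels. Section~\ref{gaussian} contains the Gaussian criterion and two numerical examples. The proofs are in the Appendix.

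\section{System Model}\label{model}

There are $K$ users, an intended receiver and a passive eavesdropper. User $k$ has input $X_k$ and feedback output $Y_k$. The receiver observes $Y$, the eavesdropper observes $Z$, and neither transmits. We write $X=(X_1,\dots,X_K)$ and $X_S=(X_k)_{k\in S}$. The channel is memoryless, is known to all parties, and has independent noise:
\begin{equation}\label{indep}
p(y_1,\dots,y_K,y,z|x)=p(y|x)\,p(z|x)\prod_{k=1}^K p(y_k|x).
\end{equation}

User $k$ has a uniform message $W_k$ of rate $R_k$ and private randomness $\Omega_k$. All of these are independent. At time $i$ the user sends a function of $(W_k,\Omega_k,Y_k^{i-1})$. A rate tuple is achievable if there are codes for which the receiver's error probability and $I(W_1,\dots,W_K;Z^n)/n$ both tend to zero. The \textit{secrecy capacity} $C_v$ of user $v$ is the supremum of $R_v$ over achievable tuples. Our converses use only this weak secrecy condition. Our codes also make the total variation distance between the eavesdropper's observations under any two messages tend to zero.

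We say that user $k$ \textit{hears} user $l\ne k$, and draw an edge $l\to k$, if $p(y_k|x)$ varies with $x_l$ for some value of the other inputs. Edges to the receiver are defined in the same way. \textit{Throughout the paper, every user is assumed to have a directed path to the receiver.} The \textit{ancestors} of $k$ are $k$ itself and the users with a directed path to $k$.

A \textit{one-way cut} is a nonempty set $S$ of users that no edge enters. We always write $T$ for the set of remaining users. The set of all users is a one-way cut.

User $v$ is \textit{anchored} if every user has an ancestor in common with $v$. For $K=2$, both users are anchored as soon as either hears the other. A \textit{relay network} is a channel in which user 1, the source, is an ancestor of every user. All its users are anchored, and $C_1$ is its secrecy capacity.

\section{Discrete Memoryless Channels}\label{discrete}

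In this section the alphabets of $X_k$ and $Y_k$ are finite. Those of $Y$ and $Z$ may be finite or Euclidean. We call the eavesdropper \textit{noisy} if no two of the laws $p(z|x)$ are mutually singular. She may still be far better informed than every legitimate node.

A one-way cut $S$ is \textit{favorable} if
\begin{equation}\label{fav}
I(B;Y,Y_T|X_T)>I(B;Z)
\end{equation}
for some binary $B$ and some input law that factors as $p(b,x_S)\prod_{k\in T}p(x_k)$.

\begin{theorem}\label{TH1} (Reverse-and-Report)

Suppose that the eavesdropper is noisy and that user $v$ is anchored. If every one-way cut containing $v$ is favorable, then $C_v>0$.
\end{theorem}

Condition (\ref{fav}) describes an idealized channel. In it, the users in $S$ act as one transmitter, while the users in $T$ jam and give their inputs and observations to the receiver. Different cuts may use unrelated input laws.

The scheme has two operations. If $v$ hears $u$, then $v$ reverses the link and uses it to control $u$ in secret. This succeeds with small probability, but $v$ knows when it has succeeded. If $v$ hears nobody, every other user first obtains a secret channel to the receiver, by induction, and uses it to report what it sent and heard.

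Recall that $Z$ is \textit{less noisy} than $Y$ for the input $X$ if $I(U;Z)\ge I(U;Y)$ for every $p(u,x)$. This is equivalent to concavity of $I(X;Z)-I(X;Y)$ in $p(x)$, so it suffices to test binary $U$ \cite{vanDijk}.

\begin{theorem}\label{TH2} (Less-Noisy Criteria)

Suppose that the eavesdropper is noisy.

(a) Let every user be an ancestor of $v$. Then $C_v=0$ if and only if $Z$ is less noisy than $Y$ for the joint input $X$.

(b) Let the eavesdropper tap the users separately, so that $Z=(Z_1,\dots,Z_K)$ and $p(z|x)=\prod_k p(z_k|x_k)$. Then, whether or not $v$ is anchored, $C_v=0$ if and only if some one-way cut $S\ni v$ has the following property: for every fixed $x_T$, the output $Z_S$ is less noisy than $(Y,Y_T)$ for the input $X_S$.
\end{theorem}

\textit{Remark 1}: The ``if'' parts do not require a noisy eavesdropper, and the one in (a) holds for every graph.

\section{Some Implications of the Results}\label{implis}

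We now look at the three special cases considered in \cite{TLSP}, with one running example. Its two inputs are binary. The receiver sees $X_1\oplus X_2$ with probability $q>0$, and an erasure otherwise. The eavesdropper sees each of $X_1$ and $X_2$ independently with probability $t<1$.

In this example, $Z$ is less noisy than $Y$ for the joint input exactly when $q\le t^2$. Indeed, if $q\le t^2$ the eavesdropper can simulate $Y$. Otherwise, take $X_1$ and $B$ independent and uniform, with $X_2=X_1\oplus B$. Then $I(B;Y)=q$ and $I(B;Z)=t^2$ bits.

\subsection{Multiple Access Wiretap Channel}

Without feedback, Theorem~\ref{TH2}(b) shows that the example supports a positive secrecy rate exactly when $q>t$. For $t^2<q\le t$ its secrecy capacity region is thus $\{(0,0)\}$. The same is true of a \textit{public adder}, which has no feedback and shows the modular sum of its two inputs to both the receiver and the eavesdropper.

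For $t^2<q\le t$, however, the example in parallel with a binary public adder has the secrecy capacity region
\begin{equation}\label{super}
R_1,R_2\ge0,\qquad R_1+R_2\le q-t^2\ \text{ bits}.
\end{equation}
To see this, let user $k$ draw a uniform bit $J_k$ and feed it to the adder, whose output is $\Sigma=J_1\oplus J_2$. Let $X_1=B\oplus J_1$ and $X_2=J_2$, with $B$ uniform. Then $I(B;Y,\Sigma)=q$ and $I(B;Z,\Sigma)=t^2$. Wiretap coding, symmetry and time sharing achieve (\ref{super}). For the converse, merge the users, and weaken $Z$ to an output $Z'$ that shows $X_1\oplus X_2$ when both taps succeed. For every auxiliary $U$,
\[
I(U;Y,\Sigma)-I(U;Z',\Sigma)=(q-t^2)\,I(U;X_1\oplus X_2|\Sigma)\le q-t^2,
\]
and the capacity formula of \cite{CK} applies.

That an adder hides its summands was used for secure computation in \cite{GBP}. The next result shows that one fixed adder activates every channel on which full cooperation gives secrecy.

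\begin{theorem}\label{TH3} (Activation)

A two-user discrete channel of the form (\ref{indep}), used in parallel with the public adder modulo 3, has $C_1>0$ if and only if $Z$ is not less noisy than $Y$ for the joint input $(X_1,X_2)$.
\end{theorem}

\subsection{Relay-Eavesdropper Channel}

Let user 2 hear user 1, but not conversely. The one-way cuts are $\{1\}$ and $\{1,2\}$. With noisy separate taps, $C_1>0$ exactly when two conditions hold: $Z_1$ is not less noisy than $(Y,Y_2)$ for some fixed $x_2$, and $Z$ is not less noisy than $Y$ for the joint input. If the relay in the example sees $X_1$ with probability $r$, the conditions read
\[
q+r-qr>t\qquad\text{and}\qquad q>t^2 .
\]
Both can hold when $t>\max\{q,r\}$.

\subsection{MISO Wiretap Channel}

In \cite{TLSP} the MISO wiretap channel arises from perfect feedback. By Theorem~\ref{TH2}(a), against a noisy eavesdropper, any link from user 2 to user 1 already gives user 1 the positivity threshold of the MISO channel. In the example this threshold is $q>t^2$, however weak the link. The useful link points \textit{toward} the user who holds the message, which is opposite to the direction that decode-and-forward needs.

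\section{Gaussian Channels}\label{gaussian}

Each terminal may now have any finite number of antennas. The channel is
\begin{equation}\label{gmodel}
Y_k=\sum_{l\ne k}F_{kl}X_l+N_k,\qquad
Y=\sum_l H_lX_l+N,\qquad
Z=\sum_l G_lX_l+N_e,
\end{equation}
where the matrices are real and the noises are independent standard Gaussian vectors. Complex channels are included by separating real and imaginary parts. As in \cite{TLSP}, the inputs satisfy $\frac1n\sum_{i}\E\|X_{ki}\|^2\le P_k$, where $P_k>0$. There is an edge $l\to k$ exactly when $F_{kl}\neq0$.

Put $H=[H_1\cdots H_K]$ and $G=[G_1\cdots G_K]$. For a one-way cut $S$, define the matrix $A_S$ by
\[
A_Sx=\Bigl(\ \sum_{l\in S}H_lx_l,\ \Bigl(\sum_{l\in S}F_{kl}x_l\Bigr)_{k\in T}\Bigr).
\]
It acts on the whole input vector and has zero columns for the users in $T$. We call $S$ \textit{exposed} if
\begin{equation}\label{exposed}
A_S^\tp A_S\preceq G^\tp G .
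\end{equation}
In words, the eavesdropper can null the users in $T$ and still observe $X_S$ at least as well as the receiver and the users in $T$ do jointly.

\begin{theorem}\label{TH4} (Cut Criterion)

For the channel (\ref{gmodel}), $C_v=0$ if some one-way cut containing $v$ is exposed. If $v$ is anchored and no such cut is exposed, then $C_v>0$. In particular, a Gaussian relay network has positive secrecy capacity if and only if none of its one-way cuts is exposed.
\end{theorem}

For $K=1$ this is the condition of \cite{KW}. The criterion involves neither the powers nor the strength of any link that lies on a directed cycle. If the source hears nobody and the relays all hear one another, only two cuts have to be checked.

For two users, the only case outside Theorem~\ref{TH4} is that of no feedback. No link can then be reversed, and the proof uses non-Gaussian inputs instead.

\begin{theorem}\label{TH5} (No Feedback)

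Let $K=2$ and $F_{12}=0$, $F_{21}=0$, and let $Y$ be a real scalar. The users and the eavesdropper may have any numbers of antennas. Then $C_1>0$ if and only if neither $\{1\}$ nor $\{1,2\}$ is exposed.
\end{theorem}

Consider single-antenna users and a single-antenna receiver. In the notation of \cite{TLSP}, $H_k=\sqrt{h_k}>0$, and $h_{12}$ and $h_{21}$ are the power gains of the links $1\to2$ and $2\to1$. Let $g_k=\|G_k\|^2>0$ and $\rho=G_1^\tp G_2/\sqrt{g_1g_2}$. For $|\rho|<1$, Theorems~\ref{TH4} and~\ref{TH5} say that $C_1>0$ if and only if
\begin{equation}\label{twouser}
\left\{\begin{array}{l}
\dfrac{h_1}{g_1}+\dfrac{h_2}{g_2}-2\rho\sqrt{\dfrac{h_1h_2}{g_1g_2}}>1-\rho^2,\quad\text{and}\\[3mm]
h_{21}>0\quad\text{or}\quad \dfrac{h_1+h_{12}}{g_1}>1-\rho^2 .
\end{array}\right.
\end{equation}
For the single-antenna eavesdropper of \cite{TLSP} we have $\rho=1$. Then $C_1=0$ exactly when $h_1/g_1=h_2/g_2\le1$, in agreement with \cite{HY}.

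As a first numerical example, take $h_1=h_2=0.6$, $h_{21}=0$ and $G=I_2$. By (\ref{twouser}), $C_1>0$ exactly when $h_{12}>0.4$, and $C_2>0$ exactly when $h_{12}>0$. For $h_{12}\le1$ the eavesdropper hears each user at least as well as any legitimate node does, and she cannot be jammed. The region of \cite[Theorem~1]{TLSP} is then $\{(0,0)\}$ for every input law. Indeed, with the auxiliary variables used there,
\begin{align*}
R_1+R_2+I(X;Z)&\le\sum_{k=1}^2\bigl[I(V_k;Y_{3-k}|X_{3-k},U)+I(X_k;Y|X_{3-k},V_k,U)\bigr]\\
&\le\sum_{k=1}^2 I(X_k;Z_k|U)\le I(X;Z).
\end{align*}

As a second example, take two frequency bands without feedback. The first is the channel above with $h_{12}=0$. The second has $h_1=h_2=1$ and a single-antenna eavesdropper with $g_1=g_2\ge1$ and $\rho=1$. Each band alone has $C_1=C_2=0$. Across the two bands, let $x_1=(1,2)$ and $x_2=(1,-2)$. Then $\|Gx\|^2=2$, $\|Hx\|^2=2.4$ and $\|H_1x_1\|^2=4.6$. Lemma~\ref{L5} in the Appendix gives $C_1>0$. Superactivation therefore occurs for Gaussian channels too.

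A network can have exponentially many one-way cuts. The last theorem shows that no polynomial-time test can replace them unless $\mathrm{P}=\mathrm{NP}$. Hardness was known for noiseless networks in which the eavesdropper chooses among many sets of links \cite{CHK}. Here her channel is fixed and known.

\begin{theorem}\label{TH6} (Complexity)

Deciding whether a Gaussian relay network with rational channel matrices has zero secrecy capacity is NP-complete.
\end{theorem}

\textit{Remark 2}: For a user who is not anchored, we do not know in general whether the absence of exposed cuts suffices. The smallest cases left open have no feedback, and either three users or a receiver with two antennas.

\appendix

Logarithms are natural, and distances between laws are in total variation. A \textit{protocol} is a choice of encoders, with fresh private randomness, for a fixed finite number of channel uses. We write $\Y$ and $\Z$ for everything that the receiver and the eavesdropper observe during it. Three standard facts are used.

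(F1) \textit{Wiretap coding} \cite{CK,BL}. Let a memoryless channel have a binary input $B$ and outputs $Y',Z'$, discrete or continuous, with $I(B;Y')>I(B;Z')$ for some input law. Then there are stochastic codes of a fixed positive rate for which two quantities tend to zero: the maximal error probability, and the maximal distance between the laws of $Z'^n$ under two messages. (The maximal versions follow from the average ones by expurgation.) Such codes also have vanishing leakage rate.

(F2) \textit{Continuity}. For binary $B$, the quantity $I(B;O)$ is uniformly continuous in the law of $(B,O)$. The modulus of continuity does not depend on the alphabet of $O$.

(F3) \textit{Public bits}. For every edge $l\to k$ there are inputs $x,x'$ that differ only in coordinate $l$ and give different laws of $Y_k$. By repeating $x_l$ or $x'_l$ while the others hold their letters fixed, $l$ can send a bit to $k$ with arbitrarily small error. Hop by hop, any user can send bits to the receiver. The eavesdropper's observation is a random function of the bits sent.

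Call user $v$ \textit{secure} if, for every $\epsilon>0$, some protocol conveys a bit $b$ from $v$ to the receiver with two properties. The error probability is at most $\epsilon$ for each $b$, and the two laws of $\Z$ are within $\epsilon$ of each other.

\begin{lemma}\label{L1}
Suppose that a protocol leaves user $v$ with bits $B$ and $E$ such that
\begin{equation}\label{adv}
\Pr(E=1)>0,\qquad I(B;\Y|E=1)>I(B;\Z|E=1).
\end{equation}
Then $v$ is secure and $C_v>0$.
\end{lemma}

\noindent\textit{Proof:} Let $M$ be a fresh uniform bit. After the protocol, $v$ announces $\Pi=(E,E\cdot(M\oplus B))$ by (F3). Since $M$ is independent of $(B,E,\Y)$,
\[
I(M;\Y,\Pi)=\Pr(E=1)\,[\log2-H(B|\Y,E=1)].
\]
The same holds with $\Z$ in place of $\Y$. Hence $I(M;\Y,\Pi)>I(M;\Z,\Pi)$. The eavesdropper's whole observation is a random function of $(\Z,\Pi)$. By (F2), the receiver's advantage persists if $\Pi$ is sent reliably enough. Independent repetitions form a memoryless wiretap channel with input $M$, and (F1) gives both claims. \hfill$\square$

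\begin{lemma}\label{L2}
Let the eavesdropper be noisy, let $v$ hear $u$, and let $\epsilon>0$. For each of the two directions between $u$ and $v$, there is a protocol that conveys a bit $b$ and leaves $v$ with a flag $E$, such that:

(i) $\Pr(E=1)$ is positive and does not depend on $b$;

(ii) given $E=1$, the error probability is at most $\epsilon$ for each $b$, and the two laws of $\Z$ are within $\epsilon$.
\end{lemma}

\noindent\textit{Proof:} Choose inputs $x,x'$ that differ only in coordinate $u$, and a set $\mathcal A$ with $\Pr(Y_v\in\mathcal A|x)\ne\Pr(Y_v\in\mathcal A|x')$. In one \textit{trial}, $u$ draws a uniform bit $U$ that selects $x$ or $x'$, and $v$ records $V=1\{Y_v\in\mathcal A\}$. By (\ref{indep}), $V-U-Z$ is a Markov chain. Therefore
\[
I(V;U)-I(V;Z)=I(V;U|Z)>0 .
\]
The last quantity is positive because the law of $V$ depends on $U$ and, with positive probability, $Z$ does not determine $U$.

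Apply (F1) to the backward channel with input $V$, legitimate output $U$ and eavesdropper output $Z$. We get a code of some length $m$, with two messages, whose error and distance are at most $\epsilon$. Let $c=\min_w\Pr(V^m=w)$, taken over $w\in\{0,1\}^m$. Both values of $V$ have positive probability, so $c>0$.

To send $b$ to $u$, user $v$ draws a codeword $w$ for $b$, and $m$ independent trials are run. If $V^m=w$, then $v$ sets $E=1$ with probability $c/\Pr(V^m=w)$. In all other cases $E=0$. Thus $\Pr(E=1|b,w)=c$. This proves (i) and shows that conditioning on $E=1$ does not change the law of $w$. Given $w$ and $E=1$, the pair $(U^m,Z^m)$ is distributed as the output of the backward channel with input $w$. User $u$ decodes $b$ from its own sequence $U^m$, which proves (ii).

For the other direction, $v$ first sends a uniform key $J$ in this way. User $u$ obtains $\hat J$ and returns $b\oplus\hat J$ by (F3), with error at most $\epsilon$. Given $E=1$, the pair $(b\oplus\hat J,Z^m)$ is within $2\epsilon$ of a pair whose first entry is uniform and independent of $Z^m$. The error is thus at most $2\epsilon$ and the distance at most $4\epsilon$. Replace $\epsilon$ by $\epsilon/4$. \hfill$\square$

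To \textit{merge} $u$ and $v$ is to replace them by one user with input $(X_u,X_v)$ and feedback $(Y_u,Y_v)$. This preserves (\ref{indep}) and a noisy eavesdropper. The new graph is the old one with $u$ and $v$ identified.

\begin{lemma}\label{L3}
Let the eavesdropper be noisy and let $v$ hear $u$. If the user obtained by merging $u$ and $v$ is secure, then in the original channel $v$ is secure and $C_v>0$.
\end{lemma}

\noindent\textit{Proof:} By (F2), the merged channel has a protocol with a uniform bit $B$ and $I(B;\Y)>I(B;\Z)$. Fix this protocol. In the original channel, $v$ draws $B$ and runs the merged encoder. Before each channel use of the protocol, $v$ tells $u$ which letter to send. After it, $u$ tells $v$ what it heard. Both transfers are made bit by bit with Lemma~\ref{L2}, in extra slots whose outputs the other users and the receiver ignore. The number $L$ of bits transferred is finite and does not depend on $\epsilon$. Let $E$ be the product of their flags. It is known to $v$, and $\Pr(E=1)>0$.

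By (i), each flag equals 1 with a probability that does not depend on anything earlier. Conditioning on $E=1$ therefore replaces each transfer by its conditional version and changes no other step. By (ii), each conditional transfer is within $2\epsilon$ of an \textit{ideal} one. An ideal transfer delivers the bit correctly and gives the eavesdropper an independent sample from a fixed law.

With ideal transfers, the run is that of the merged protocol, and the eavesdropper's extra observations are independent of it. Given $E=1$, the joint law of $B$, the receiver's retained observations and $\Z$ is within $2L\epsilon$ of this ideal law. For small $\epsilon$, (F2) gives (\ref{adv}), and Lemma~\ref{L1} applies. \hfill$\square$

\bigskip
\noindent\textit{Proof:}~(\textbf{Theorem~\ref{TH1}}) We show by induction on $K$ that every user satisfying the hypotheses is secure and has positive secrecy capacity. For each $K$, the two cases below are proved in order. For $K=1$ only the second occurs.

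\noindent\textbf{Reversing}:\quad Suppose that $v$ hears some user $u$, and merge the two. Every one-way cut containing $v$ contains $u$. These cuts are therefore exactly the one-way cuts that contain the merged user, and they remain favorable. Identifying two vertices preserves paths. Hence the merged user is anchored, and all users still reach the receiver. By induction the merged user is secure, and Lemma~\ref{L3} applies.

\noindent\textbf{Reporting}:\quad Suppose that $v$ hears nobody. Its only ancestor is itself. Since $v$ is anchored, it is an ancestor of every user.

Let $k\ne v$. Then $k$ hears somebody. It is anchored, because it shares the ancestor $v$ with every user. Every one-way cut containing $k$ contains $v$, and so is favorable. By the first case, already proved for $K$ users, $k$ is secure.

The set $S=\{v\}$ is a favorable one-way cut. Use the channel once with an input law satisfying (\ref{fav}). Then let each $k\ne v$ send $(X_k,Y_k)$ to the receiver, bit by bit, with its secure protocol. The number of bits is fixed, and each transfer is within $2\epsilon$ of an ideal one. By (F2), as $\epsilon\to0$,
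\[
\liminf I(B;\Y)\ge I(B;Y,Y_T,X_T)=I(B;Y,Y_T|X_T),\qquad I(B;\Z)\to I(B;Z).
\]
For small $\epsilon$, Lemma~\ref{L1} applies with $E=1$. \hfill$\square$

\bigskip
\noindent\textit{Proof:}~(\textbf{Theorem~\ref{TH2}})

\noindent\textbf{Achievability}:\quad In (a), $v$ is anchored, and the only one-way cut containing $v$ is the set of all users. This cut is favorable exactly when $Z$ is not less noisy than $Y$. Theorem~\ref{TH1} applies.

In (b), suppose that no cut has the stated property. Then every one-way cut containing $v$ satisfies (\ref{fav}) with a constant $X_T$. Repeat the induction above with this as the hypothesis on $v$, without assuming that $v$ is anchored. The reversing case is unchanged. In the reporting case, let only the users who hear $v$ report. Each of them hears somebody and inherits the hypothesis, and so is secure. Since $X_T$ is constant, the feedback outputs of the other users in $T$ are independent of $B$, $Y$ and the reported outputs. Omitting them does not change the left side of (\ref{fav}).

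\noindent\textbf{Converse}:\quad Let $S$ be the cut in (b). For (a), let $S$ contain all users and write $Z_S=Z$. Fix any code. Let $\Theta$ collect the messages and private randomness of the users in $T$, and put $O_i=(Y_i,Y_{T,i})$, the outputs of the receiver and of $T$ at time $i$.

No edge enters $S$. We may therefore generate $(W_v,X_S^n)$ first, from the messages, randomness and feedback of $S$ alone. By (\ref{indep}), we may then generate $Z_S^n$ from $X_S^n$, and $O^n$ causally from $(X_S^n,\Theta)$, with fresh noise.

Condition on $\Delta_i=(\Theta,O^{i-1},Z_{S,i+1}^n)$. This fixes $X_{T,i}$. The outputs $O_i$ and $Z_{S,i}$ still follow the channel law given $X_{S,i}$, independently of $W_v$. The less-noisy property gives $I(W_v;O_i|\Delta_i)\le I(W_v;Z_{S,i}|\Delta_i)$, that is,
\[
I(W_v;\Theta,O^i,Z_{S,i+1}^n)\le I(W_v;\Theta,O^{i-1},Z_{S,i}^n).
\]
Chain these inequalities over $i$. Since $\Theta$ is independent of $(W_v,Z_S^n)$, we obtain
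\begin{equation}\label{zero}
I(W_v;Y^n)\le I(W_v;Z^n).
\end{equation}
Fano's inequality and the secrecy condition force $R_v=0$. \hfill$\square$

\bigskip
\noindent\textit{Proof:}~(\textbf{Theorem~\ref{TH3}}) Write $\Sigma$ for the output of the adder. If $Z$ is less noisy than $Y$, conditioning on $\Sigma$ shows that $(Z,\Sigma)$ is less noisy than $(Y,\Sigma)$. Then $C_1=0$ by Remark~1.

Otherwise, choose $p(b,x_1,x_2)$ with $d=I(B;Y)-I(B;Z)>0$. Let $m$ be the number of input pairs, and index the unit vectors $e_x$ of $\mathbb Z_3^m$ by these pairs. User 1 draws $(B,U_1)$ according to $p$, so that $U_1$ is an input pair. User 2 draws a uniform input pair $U_2$. In a block of $m$ slots they feed $e_{U_1}$ and $-e_{U_2}$ to the adder, which outputs $\Sigma=e_{U_1}-e_{U_2}$. On the original channel, user $k$ sends the $k$th entry of $U_k$ in the first slot and a fixed letter in the others.

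If $\Sigma\ne0$, then $\Sigma$ determines $(U_1,U_2)$, so $(Y,Z)$ is conditionally independent of $B$. The event $\Sigma=0$ has probability $1/m$ and is independent of $(B,U_1)$. On this event the channel input is $U_1$. Hence $I(B;Y,\Sigma)-I(B;Z,\Sigma)=d/m>0$, and (F1) gives $C_1>0$. \hfill$\square$

\bigskip
The Gaussian proofs use the following form of the rare-symbol argument of \cite{Verdu}.

\begin{lemma}\label{L4}
Let observations $O$ and $O'$ have laws $\mu_b$ and $\nu_b$ given $B=b$. If $D(\mu_0\|\mu_1)>D(\nu_0\|\nu_1)$, then $I(B;O)>I(B;O')$ when $\eta=\Pr(B=0)$ is positive and small enough.
\end{lemma}

\noindent\textit{Proof:} We have $I(B;O')\le\eta D(\nu_0\|\nu_1)$ and $I(B;O)\ge\eta D(\mu_0\|\eta\mu_0+(1-\eta)\mu_1)$. The claim follows from lower semicontinuity of divergence. \hfill$\square$

\bigskip
\noindent\textit{Proof:}~(\textbf{Theorem~\ref{TH4}})

\noindent\textbf{Converse}:\quad Let $S\ni v$ be exposed. By (\ref{exposed}), $A_S=\Lambda G$ for a matrix $\Lambda$ of operator norm at most 1. The eavesdropper adds independent Gaussian noise of covariance $I-\Lambda\Lambda^\tp$ to $\Lambda Z$ in each slot. She obtains $A_SX$ plus standard Gaussian noise. This noise sequence is independent of $(W_v,X_S^n)$, because $X_S^n$ is determined by the messages, randomness and feedback noises of the users in $S$.

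The vector $A_SX$ is the contribution of $S$ to the outputs of the receiver and of the users in $T$. The eavesdropper runs her own copies of the encoders in $T$, with fresh messages and randomness, and adds their contributions slot by slot. She obtains a sequence $\tilde Y^n$ such that $(W_v,\tilde Y^n)$ has the law of $(W_v,Y^n)$. Thus (\ref{zero}) holds and $C_v=0$.

\noindent\textbf{Test Inputs}:\quad Let $S$ be a one-way cut that is not exposed, and choose $x$ with $\|A_Sx\|>\|Gx\|$. For $s>0$ and $0<\delta<1$, put
\begin{equation}\label{test}
X_S=B\,s\,x_S,\qquad X_k=J_k\,s\,x_k\quad(k\in T),
\end{equation}
where $B\in\{0,1\}$ and the $J_k$ are independent Bernoulli($\delta$) variables, independent of $B$. Given $X_T$, changing $B$ shifts the mean of $(Y,Y_T)$ by $sA_Sx$. The two laws of $(X_T,Y,Y_T)$ therefore have divergence $s^2\|A_Sx\|^2/2$.

Let $\nu_b$ be the law of $Z$ given $B=b$. Keeping only the component in which all $J_k=1$ gives $\nu_1\ge\delta^{|T|}\mathcal N(sGx,I)$. Given $B=0$, the input is zero with probability at least $1-K\delta$. Convexity of divergence now gives
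\begin{equation}\label{eve}
D(\nu_0\|\nu_1)\le D\bigl(\nu_0\|\mathcal N(sGx,I)\bigr)+K\log\frac1\delta
\le\frac{s^2}{2}\bigl(\|Gx\|^2+c\,\delta\bigr)+K\log\frac1\delta ,
\end{equation}
where $c$ depends only on $K$, $G$ and $x$. Choose $\delta$ small and then $s$ large. Lemma~\ref{L4} gives (\ref{fav}).

\noindent\textbf{Discretization}:\quad Suppose that $v$ is anchored and that no one-way cut containing $v$ is exposed. Fix a test input for each of these cuts. Restrict each user to a finite alphabet consisting of zero, the unit vectors, and the letters in the test inputs. Quantize each $Y_k$ finely enough that the finitely many strict inequalities (\ref{fav}) persist. Let the quantizers also record the sign of every coordinate, so that the graph is unchanged.

The resulting channel satisfies the hypotheses of Theorem~\ref{TH1}. We obtain codes of positive rate with bounded inputs. Padding them with a fixed proportion of silent slots meets the power constraints. \hfill$\square$

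\begin{lemma}\label{L5}
Consider (\ref{gmodel}) with two users, no feedback and any numbers of antennas. If some $x=(x_1,x_2)$ satisfies $\|Gx\|<\min\{\|Hx\|,\|H_1x_1\|\}$, then $C_1>0$.
\end{lemma}

\noindent\textit{Proof:} Call the minimum $a$, and use (\ref{test}) with $S=\{1\}$. Let $\mu_b$ be the law of $Y$ given $B=b$, and let $\mathcal A=\{y:\|y\|\le\sqrt s\}$. As $s\to\infty$, $\mu_0(\mathcal A)\ge1-\delta-o(1)$. Both Gaussian components of $\mu_1$ have means of norm at least $sa$. So $\mu_1(\mathcal A)\le\exp(-(sa-\sqrt s)^2/2)$ for large $s$. By data processing,
\[
D(\mu_0\|\mu_1)\ge\mu_0(\mathcal A)\log\frac1{\mu_1(\mathcal A)}-\log2\ge(1-\delta-o(1))\frac{s^2a^2}{2}.
\]
This exceeds (\ref{eve}) for small $\delta$ and large $s$. Apply Lemma~\ref{L4} and (F1), and pad with silent slots. \hfill$\square$

\bigskip
\noindent\textit{Proof:}~(\textbf{Theorem~\ref{TH5}}) Theorem~\ref{TH4} gives necessity. Suppose that neither cut is exposed. Put $h=[H_1\ H_2]^\tp$ and $\xi=[H_1\ 0]^\tp$. Both $H_1$ and $H_2$ are nonzero, since each user has a path to the receiver.

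Let $\Gamma_\tau=(G^\tp G+I/\tau)^{-1}$. For a large enough $\tau_0$, neither $hh^\tp$ nor $\xi\xi^\tp$ is dominated by $\Gamma_{\tau_0}^{-1}$. With $\langle a,b\rangle=a^\tp\Gamma_{\tau_0}b$, this means that
\[
\langle h,h\rangle>1\qquad\text{and}\qquad\gamma:=\langle\xi,\xi\rangle>1 .
\]
There are two cases.

\noindent\textbf{On-Off Inputs}:\quad Suppose that $\langle\xi,h\rangle>\gamma$, and take $x=\Gamma_{\tau_0}\xi$. Then $H_1x_1=\gamma$ and $Hx=\langle\xi,h\rangle>\gamma$. Also $\|Gx\|^2\le x^\tp\Gamma_{\tau_0}^{-1}x=\gamma<\gamma^2$. Lemma~\ref{L5} applies.

\noindent\textbf{Oscillating Inputs}:\quad Suppose that $\langle\xi,h\rangle\le\gamma$. The vector $h'=2\xi-h=[H_1\ {-H_2}]^\tp$ satisfies
\[
\langle h',h'\rangle=4\gamma-4\langle\xi,h\rangle+\langle h,h\rangle>1 .
\]
Hence $\lambda=\min\{\gamma,\langle h,h\rangle,\langle h',h'\rangle\}>1$.

Let $s>0$ and $\tau\ge\tau_0$. Write $\E_0$ for expectation under a reference law in which $B$ is uniform on $\{\pm1\}$ and $X\sim\mathcal N(0,\tau I)$ is independent of $B$. Put $\alpha=sH_1X_1$ and $\beta=sH_2X_2$. We use the input law whose density relative to the reference law is
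\[
(1+B\sin\alpha)\,\frac{1+\frac12\cos\beta}{\E_0[1+\frac12\cos\beta]} .
\]
Under this law $B$ is uniform, $(B,X_1)$ is independent of $X_2$, and the powers are finite.

For any observation $O$, the power series of the binary entropy function gives
\begin{equation}\label{sandwich}
\tfrac12\,\E\bigl[\E[B|O]^2\bigr]\le I(B;O)\le\E\bigl[\E[B|O]^2\bigr].
\end{equation}

For the eavesdropper, Bayes' rule gives
\[
\E[B|Z]=\frac{\E_0\bigl[\sin\alpha+\frac14\sin(\alpha+\beta)+\frac14\sin(\alpha-\beta)\,\big|\,Z\bigr]}{\E_0\bigl[1+\frac12\cos\beta\,\big|\,Z\bigr]} .
\]
Under the reference law, $X$ given $Z$ is Gaussian with covariance $\Gamma_\tau\succeq\Gamma_{\tau_0}$. Thus $|\E_0[e^{\mathrm{i}sa^\tp X}|Z]|\le e^{-s^2\langle a,a\rangle/2}$ for every $a$. The three phases in the numerator correspond to $a=\xi,h,h'$, and the denominator is at least $1/2$. Therefore $|\E[B|Z]|\le3e^{-\lambda s^2/2}$, and
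\[
I(B;Z)\le9e^{-\lambda s^2}\qquad\text{for all }\tau\ge\tau_0 .
\]

For the receiver, $sY=\alpha+\beta+sN$, so
\[
\E[B\sin(sY)]=e^{-s^2/2}\,\frac{\E_0\bigl[\sin\alpha\,(1+\frac12\cos\beta)\sin(\alpha+\beta)\bigr]}{\E_0[1+\frac12\cos\beta]} .
\]
As $\tau\to\infty$ with $s$ fixed, the independent phases $\alpha$ and $\beta$ become uniform modulo $2\pi$ under the reference law. The fraction then tends to $1/8$. By (\ref{sandwich}) and the Cauchy--Schwarz inequality,
\[
\liminf_{\tau\to\infty}I(B;Y)\ge e^{-s^2}/128 .
\]
Since $\lambda>1$, choosing first $s$ and then $\tau$ large gives $I(B;Y)>I(B;Z)$. Apply (F1) and pad with silent slots. \hfill$\square$

\bigskip
\noindent\textit{Proof:}~(\textbf{Theorem~\ref{TH6}}) By Theorem~\ref{TH4}, the capacity is zero exactly when an exposed one-way cut exists. Condition (\ref{exposed}) can be checked in polynomial time for rational matrices, so the problem is in NP.

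For hardness, take an instance of subset sum with positive integers $a_2,\dots,a_K$ and target $\sigma\ge1$. Give the source two antennas, with inputs $X'$ and $X''$, and no feedback. Give each relay $k=2,\dots,K$ one antenna. Put
\[
Y_k=X'+N_k,\qquad Y=X''+\sum_{k=2}^KX_k+N,\qquad G=K\bigl(\|a\|^2I-aa^\tp\bigr),
\]
where $a=(0,-\sigma,a_2,\dots,a_K)$. The one-way cuts are all the sets that contain the source. For each of them,
\[
\|A_Sx\|^2=\Bigl(x''+\sum_{k\in S\setminus\{1\}}x_k\Bigr)^2+|T|\,x'^2\le K\|x\|^2 .
\]

If $A_Sa\ne0$, then $S$ is not exposed, because $Ga=0$. If $A_Sa=0$, let $x_\perp$ be the component of $x$ orthogonal to $a$. Then
\[
\|A_Sx\|=\|A_Sx_\perp\|\le\sqrt K\,\|x_\perp\|\le K\|a\|^2\|x_\perp\|=\|Gx\|,
\]
so $S$ is exposed. Finally, $A_Sa=0$ means that $\sum_{k\in S\setminus\{1\}}a_k=\sigma$. The secrecy capacity is therefore zero exactly when the instance has a solution. \hfill$\square$

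\begin{thebibliography}{99}

\bibitem{TLSP} X. Tang, R. Liu, P. Spasojevi\'c, and H. V. Poor, ``Multiple access channels with generalized feedback and confidential messages,'' arXiv:0706.3753, 2007.

\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \textit{Bell Syst. Tech. J.}, vol. 54, no. 8, 1975.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \textit{IEEE Trans. Inf. Theory}, vol. 24, no. 3, 1978.

\bibitem{KW} A. Khisti and G. Wornell, ``The MIMOME channel,'' arXiv:0710.1325, 2007.

\bibitem{TY} E. Tekin and A. Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \textit{IEEE Trans. Inf. Theory}, vol. 54, no. 6, 2008.

\bibitem{Helper} X. Tang, R. Liu, P. Spasojevi\'c, and H. V. Poor, ``Interference assisted secret communication,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, no. 5, 2011.

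\bibitem{LE} L. Lai and H. El Gamal, ``The relay-eavesdropper channel: Cooperation for secrecy,'' \textit{IEEE Trans. Inf. Theory}, vol. 54, no. 9, 2008.

\bibitem{WB} M. Wiese and H. Boche, ``Strong secrecy for multiple access channels,'' arXiv:1209.4557, 2012.

\bibitem{HBN} N. Helal, M. Bloch, and A. Nosratinia, ``Cooperative resolvability and secrecy in the cribbing multiple-access channel,'' arXiv:1811.11649, 2018.

\bibitem{Perron} E. Perron, ``Information-theoretic secrecy for wireless networks,'' Ph.D. thesis no. 4476, EPFL, 2009.

\bibitem{GK} A. Gohari and G. Kramer, ``Dependence balance and capacity bounds for multiterminal communication and wiretap channels,'' arXiv:2009.14814.

\bibitem{HY} X. He and A. Yener, ``Providing secrecy with structured codes: Two-user Gaussian channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 60, no. 4, 2014.

\bibitem{XU} J. Xie and S. Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' \textit{IEEE Trans. Inf. Theory}, vol. 60, no. 6, 2014.

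\bibitem{CG} J. Chen and C. Geng, ``Optimal secure GDoF of symmetric Gaussian wiretap channel with a helper,'' arXiv:1812.10457, 2018.

\bibitem{Maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \textit{IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography. Part I: Secret sharing,'' \textit{IEEE Trans. Inf. Theory}, vol. 39, no. 4, 1993.

\bibitem{Jain} K. Jain, ``Security based on network topology against the wiretapping attack,'' \textit{IEEE Wireless Commun.}, vol. 11, no. 1, 2004.

\bibitem{RRT} J. Renault, L. Renou, and T. Tomala, ``Secure message transmission on directed networks,'' \textit{Games Econ. Behav.}, vol. 85, 2014.

\bibitem{HHLK} W. Huang, T. Ho, M. Langberg, and J. Kliewer, ``Reverse edge cut-set bounds for secure network coding,'' arXiv:1401.7085, 2014.

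\bibitem{ACM} A. Ac\'in, J. I. Cirac, and Ll. Masanes, ``Multipartite bound information exists and can be activated,'' \textit{Phys. Rev. Lett.}, vol. 92, 107903, 2004.

\bibitem{BS} H. Boche and R. F. Schaefer, ``Capacity results and super-activation for wiretap channels with active wiretappers,'' \textit{IEEE Trans. Inf. Forensics Security}, vol. 8, no. 9, 2013.

\bibitem{ZW} C. Zhu and X. Wang, ``Private communication via zero-private-capacity quantum channels,'' arXiv:2609.10520, 2026.

\bibitem{vanDijk} M. van Dijk, ``On a special class of broadcast channels with confidential messages,'' \textit{IEEE Trans. Inf. Theory}, vol. 43, no. 2, 1997.

\bibitem{GBP} M. Goldenbaum, H. Boche, and H. V. Poor, ``On secure computation over the binary modulo-2 adder multiple-access wiretap channel,'' arXiv:1603.07227, 2016.

\bibitem{CHK} T. Cui, T. Ho, and J. Kliewer, ``On secure network coding with nonuniform or restricted wiretap sets,'' \textit{IEEE Trans. Inf. Theory}, vol. 59, no. 1, 2013.

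\bibitem{BL} M. R. Bloch and J. N. Laneman, ``Strong secrecy from channel resolvability,'' \textit{IEEE Trans. Inf. Theory}, vol. 59, no. 12, 2013.

\bibitem{Verdu} S. Verd\'u, ``On channel capacity per unit cost,'' \textit{IEEE Trans. Inf. Theory}, vol. 36, no. 5, 1990.

\end{thebibliography}

\end{document}
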